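# A LOCALLY RELIABLE EXPERT HALVES THE DIMENSION OF BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A human expert may rank designs correctly in one part of the search space and arbitrarily elsewhere. Existing guarantees for Bayesian optimization (BO) with such an expert show that the advice does no harm. We determine how much it helps. Consider a Matérn objective of smoothness $\nu>0$ in dimension $d$, and an expert whose ranking is correct on an unknown ball containing a maximizer. Up to logarithms, the minimax number of evaluations for accuracy $\epsilon$ at noise level $\sigma$ is $\epsilon^{-(d+1)/(2\nu)}(1+\sigma^2/\epsilon^2)$. This is the complexity of unaided BO in dimension $(d+1)/2$. We find the sharp dependence on the radius of the ball, the depth of the maximizer inside it, and the regularity of the region's boundary. A reliable region with corners gives no worst-case gain. One algorithm attains all these rates without knowing the region, tolerates ranking errors inside it, and keeps the standard simple-regret rate against every expert. For cumulative regret, we characterize all attainable pairs of exponents under locally reliable and arbitrary experts. In that metric, a rate-level no-harm guarantee rules out any improvement in the worst-case exponent, even for a perfect expert.

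## 1 INTRODUCTION

Bayesian optimization (BO) is used when each evaluation of an objective requires a costly experiment. The scientists who run these experiments can often say which of two designs is more promising, and many methods use such judgements to guide the search (Hvarfner et al., 2022; Adachi et al., 2024; Xu et al., 2024).

This knowledge is usually local. A chemist may rank familiar formulations correctly and unfamiliar ones badly, without knowing where the transition occurs. Mikkola et al. (2023) point to such experts as an application of robust multi-fidelity BO. Anonymous (2027) makes spatially varying reliability the central issue, measures it by local agreement between the expert's ranking and the objective's, and gates a kernel accordingly. That paper reports empirical gains and states a no-harm regret bound. It leaves open whether local ranking agreement provably reduces the number of experiments.

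The main difficulty lies at the edge of the reliable region. If the region were known, we would evaluate the expert's favorite point in it. When it is unknown, the expert's utility may keep rising past the true maximizer, and almost any location could be the last one at which the expert is right. It is therefore unclear whether the advice excludes anything.

We show that the answer depends on the shape of the region. Fix a resolution $h$. A ball of radius $r$ stays within $O(h)$ of its tangent plane over a width $\sqrt{rh}$, so the expert's ranking can settle a whole slab of that width at once. For every ranking, about $h^{-1}(rh)^{-(d-1)/2}$ slabs suffice, in place of $h^{-d}$ grid cells. We also show that each slab can be optimized with polylogarithmically many measurements, to the full accuracy $h^\nu$ that the smoothness allows.

**Our contributions.** (1) We give an algorithm that competes with the best point of every ball on which the expert is approximately reliable, without knowing any such ball (Theorem 4.1). (2) We prove matching lower bounds for every smoothness and noise level. The effective dimension is $(d+1)/2$ for balls, $d$ for cubes, and $1+(d-1)/\kappa$ for boundaries of intermediate regularity $\kappa$ (Theorems 4.2 and 4.3). (3) We determine the exact trade-off between acceleration and robustness for cumulative-regret exponents (Theorem 4.4).

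## 2 BACKGROUND AND RELATED WORK

### 2.1 Rates for standard and multi-fidelity Bayesian optimization

For the unit ball of a Matérn reproducing kernel Hilbert space (RKHS), finding an $\epsilon$-optimal point takes $\tilde\Theta(\epsilon^{-d/\nu})$ evaluations without noise (Bull, 2011) and $\tilde\Theta(\epsilon^{-2-d/\nu})$ with noise (Scarlett et al., 2017; Vakili et al., 2021a). The optimal cumulative regret is $\tilde\Theta(T^{\beta_d})$ (Scarlett et al., 2017; Vakili et al., 2021b), where

$$\beta_s=\frac{\nu+s}{2\nu+s}.$$

Local polynomial models give the same exponent for Hölder classes (Liu et al., 2021).

An auxiliary source can shrink the search region if its bias is bounded, either everywhere or throughout the near-optimal set (Kandasamy et al., 2016; Xu et al., 2019). More recent analyses use correlated predictions or correlated observation noise (Chen & Tong, 2026; Huang et al., 2026). Our expert gives only an ordering and may be arbitrarily wrong arbitrarily close to the maximizer.

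### 2.2 Optimization with human rankings

**Trust in the expert.** Hvarfner et al. (2022), Adachi et al. (2024) and Xu et al. (2024) prove that inaccurate advice does not worsen their convergence rates. Anonymous (2027) makes trust depend on the input, and Haltia et al. (2026) divide a budget between comparisons and evaluations. We know of no earlier minimax rate for a ranking that is valid only on an unknown region.

**Ideas used from elsewhere.** The exponent $(d+1)/2$ and the contrast between round shapes and corners are familiar in approximate range searching with idempotent operations such as the maximum (Arya et al., 2006; 2009; da Fonseca & Mount, 2010). Lemma A.2 is a statement of this kind, proved by a Vitali-type selection. Used alone, it loses $O(h)$ in value for a Lipschitz objective, or $O(h^2)$ at a smooth stationary maximizer. This is insufficient for the common Matérn-5/2 kernel. Lemmas A.3 and A.4, which reach $h^\nu$ for every $\nu$, are our main technical contribution.

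Converting a ranking into values with a few labels appears in Xu et al. (2020). Our cumulative-regret algorithm uses barycentric spanners (Awerbuch & Kleinberg, 2008) and elimination under misspecification (Lattimore et al., 2020). The lower bounds use standard bump functions, and the trade-off argument in Theorem 4.4 follows Lattimore (2015) and Hadiji (2019).

## 3 PROBLEM FORMULATION

We maximize an unknown function $f$ over $\mathcal X=[0,1]^d$, with maximum $f^\star=f(x^\star)$. A query $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known. After at most $T$ queries the algorithm returns $\hat x$. Its simple regret is $f^\star-f(\hat x)$, and its cumulative regret over $T$ queries is $R_T=\sum_{t\le T}(f^\star-f(x_t))$.

**Human knowledge as a ranking.** The algorithm is given a utility $\pi:\mathcal X\to\mathbb R$, which it can consult freely. For example, $\pi$ may be the posterior mean of a preference model fitted before optimization, as in the experiments of Anonymous (2027). The expert's *disagreement* on a set $G$ is

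$$\zeta(G)=\sup\{f(y')-f(y):\ y,y'\in G\cap\mathcal X,\ \pi(y)\ge\pi(y')\}.\tag{1}$$

The expert is *reliable* on $G$ if $\zeta(G)=0$. Equivalently, $f$ is a nondecreasing function of $\pi$ on $G\cap\mathcal X$. This function is unknown, and nothing is assumed outside $G$.

**Notation.** $B(c,r)$ is the closed Euclidean ball, and the *depth* of $x$ in it is $r-|x-c|$. Reliable balls have centers in $\mathcal X$ but need not lie inside $\mathcal X$. Constants $C$ depend only on $d$ and the kernel unless stated otherwise. A tilde hides powers of $\log T$ or, in evaluation counts, of the logarithm of the count. For $u>0$ we write

$$K(u,r)=u^{-(d+1)/2}\max\{u,r\}^{-(d-1)/2}.\tag{2}$$

## 4 METHODOLOGY

The method does not estimate the reliable region. It builds a short list of points and local models, one of which serves each possible region, and lets evaluations choose among them.

Fix scales $h\le r\le1$, both powers of two. A *measurement* at $z$ is an average $\hat f(z)$ of fresh evaluations, clipped to $[-1,1]$.

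### 4.1 COVERING THE POSSIBLE RELIABLE REGIONS

A pair $(x,c)\in\mathcal X^2$ represents a target $x$ and a possible reliable ball $B(c,r)$. Its *lens* is

$$L(x,c)=\{p\in\mathbb R^d:\ |p-x|<s,\ |p-c|<s\}.$$

We treat two families separately:

- *Interior pairs* satisfy $|x-c|\le r-h$ and use $s=r/2$.
- *Rim pairs* satisfy $r-h\le|x-c|\le r+h$ and use $s=r/2+h$.

**Greedy selection.** Within a family, repeatedly select a pair $(x_i,c_i)$ that maximizes $\pi(x_i)$ among the pairs whose lenses miss all lenses selected so far. Stop when no such pair remains. The *parent* of a pair is the first selected pair whose lens meets its own.

**Cores.** A rim pair $(x,c)$ with parent $(x_i,c_i)$ is *exposed* if $x_i\notin B(c,r)$. If some exposed pair has parent $i$, define the *core*

$$W_i=\mathcal X\cap\bigcap\{B(c,r):(x,c)\text{ is exposed with parent }i\}.\tag{3}$$

Cores are compact and convex. Constructing them requires no evaluations of $f$.

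### 4.2 CALIBRATING AND EXTRAPOLATING THE RANKING

The target of an exposed pair may lie just outside the core, where the ranking cannot be trusted. We attach objective values to a few of the expert's level sets inside the core and extrapolate outward.

Let $q=\lceil\nu\rceil$. By equivalence of norms, there is $\Lambda\ge1$ such that every univariate polynomial $p$ of degree at most $q$ satisfies

$$\max_{[0,2]}|p'|\le\Lambda\Big(\max_{[1,2]}p-\min_{[1,2]}p\Big).\tag{4}$$

Set $\gamma=1/(48\Lambda(q+2))$.

**Anchors.** Let $a$ and $b$ maximize and minimize $\pi$ on a core $W$, and measure both. Consider each level

$$t_l=\hat f(a)-h^\nu(1+\gamma)^l,\qquad l=0,1,\dots,\tag{5}$$

that exceeds $\hat f(b)$. Bisect the segment from $b$ to $a$ by measuring midpoints, keeping endpoints with $\hat f(z^-)<t_l\le\hat f(z^+)$. Stop when the continuity bound of Lemma A.1 guarantees $|f(z^+)-f(z^-)|\le h^\nu$. The final $z^+$ is the *anchor* $z_l$.

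**Charts.** Call $x\in\mathcal X$ *anchored* if there are a vector $v$ with $|v|\le145h$ and nodes $s_0,\dots,s_q\in[1,2]$, pairwise at least $\gamma$ apart, such that for each $j$,

$$x+s_jv\in W\quad\text{and}\quad\pi(x+s_jv)=\pi(z_{l_j})\ \text{ for some anchor }z_{l_j}.$$

Fix one such choice for each anchored $x$, and define the Lagrange features

$$\phi_l(x)=\sum_{j:\,l_j=l}\ \prod_{i\ne j}\frac{s_i}{s_i-s_j}.\tag{6}$$

The set $S$ of anchored points, together with the anchors and $\phi$, is a *chart*. Its *error* is $\sup_{x\in S}|f(x)-\sum_l\phi_l(x)f(z_l)|$. Empty charts are discarded.

A *grid chart* ignores the expert. Its set $S$ is a cube of side $h$, its anchors are a measured regular grid of $(q+1)^d$ points in $S$, and $\phi$ is the tensor Lagrange basis. In both kinds of chart, $\|\phi(x)\|_1\le C$.

**The procedure Build$(h,r)$.** Run the interior selection and measure every selected $x_i$. If $r<288h$, tile $\mathcal X$ by grid charts. Otherwise run the rim selection, measure every selected $x_i$, and construct the chart of every core.

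---

**Algorithm 1** Optimization with a locally reliable expert

**Input:** utility $\pi$, budget $T$, noise level $\sigma$, confidence $\delta$.

1. Divide the budget equally among all pairs of powers of two with $1/T\le h\le r\le1$.
2. For each pair $(h,r)$:
   - Let $n$ be its budget divided by the measurement bound $CK(h,r)\log^2(2/h)$, rounded down. Skip the pair if $n=0$.
   - Use $n$ evaluations per measurement, with confidence width $w=\sigma\sqrt{2\log(2T/\delta)/n}$.
   - Run Build$(h,r)$.
   - In each chart, measure a point that maximizes $\sum_l\phi_l(x)\hat f(z_l)$ to within $h^\nu$.
3. **Return** the measured point with the largest $\hat f-w$, or any point if none was measured.

---

### 4.3 THEORETICAL ANALYSIS

**Assumption 1** (Matérn objective). *$\|f\|_{\mathcal H}\le1$, where $\mathcal H$ is the RKHS on $\mathbb R^d$ of a known unit-variance Matérn kernel of smoothness $\nu>0$.*

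**Assumption 2** (Continuous utility). *$\pi$ is continuous.*

The norm of $\mathcal H$ is equivalent to the Sobolev norm of order $\nu+d/2$, and Assumption 1 implies $|f|\le1$. No bound below depends on the modulus of continuity of $\pi$.

**Theorem 4.1.** *Let $T\ge2$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$f(\hat x)\ \ge\ f(x)-C\epsilon-C\,\zeta\big(B(c,r)\cup\{x\}\big)$$

*simultaneously for all $x,c\in\mathcal X$, $r\in[0,1]$ and $\epsilon\in(0,1]$ such that $\rho=r-|x-c|\ge-\epsilon^{1/\nu}$ and*

$$T\ \ge\ C\,K\big(\max\{\rho,\epsilon^{1/\nu}\},r\big)\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\log^5\frac T\delta.\tag{7}$$

The proof is in Appendix A.1. Taking $x=c=x^\star$ and $r=0$ gives the standard rate for every expert, however misleading. If the expert is reliable on a ball of fixed radius, the algorithm matches the best point of that ball at the rate for dimension $(d+1)/2$, whether or not the ball contains $x^\star$. The guarantee also covers any union of balls of that radius, and it never compares the expert's rankings across different balls.

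For a class of instances $(f,\pi)$, define its *complexity* as the least $T$ for which some algorithm achieves $f(\hat x)\ge f^\star-\epsilon$ with probability at least $1/2$ on every instance of the class.

**Theorem 4.2.** *Let $0\le\rho\le r\le1/100$, $\sigma\ge0$ and $0<\epsilon\le1/C$. Consider the instances in which the expert is reliable on some ball of radius $r$ that contains a maximizer at depth at least $\rho$. Their complexity is*

$$\tilde\Theta\Big(K\big(\max\{\rho,\epsilon^{1/\nu}\},r\big)\big(1+\sigma^2/\epsilon^2\big)\Big).$$

*The lower bound has no logarithmic loss and holds for infinitely differentiable $\pi$.*

The proof is in Appendix A.2. The lower bound allows the algorithm to know $r$ and $\rho$, so adapting to them costs at most logarithmic factors.

We next vary the shape of the region. Fix $\ell\in(0,1/4]$. For $\kappa\in(1,2]$, a *$\kappa$-region with tip $x$* is a set

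$$\{y:\ |y-x|^\kappa\le\ell^{\kappa-1}\langle y-x,v\rangle\},\qquad|v|=1.$$

It models a boundary of class $C^{1,\kappa-1}$ at $x$, and it is a ball when $\kappa=2$. A *1-region with tip $x$* is a cube of side $\ell$ with a vertex at $x$.

**Theorem 4.3.** *Fix $\kappa\in[1,2]$ and $\ell$. Consider the instances in which the expert is reliable on a $\kappa$-region inside $\mathcal X$ whose tip is a maximizer. For small $\epsilon$, their complexity is*

$$\tilde\Theta\big(\epsilon^{-d_\kappa/\nu}(1+\sigma^2/\epsilon^2)\big),\qquad d_\kappa=1+\frac{d-1}{\kappa},$$

*with constants depending also on $\kappa$ and $\ell$. Algorithm 1 attains it.*

The proof is in Appendix A.3. In particular, an expert can be correct on a fixed fraction of the domain, including the maximizer, without improving the worst-case rate.

Finally, we consider cumulative regret. Fix $\sigma>0$ and $r\in(0,1/100]$, and let constants depend on them. Call an instance *favorable* if the expert is reliable on a ball of radius $r$ containing a maximizer. Call $(\alpha,\beta)$ *attainable* if some algorithm, given $T$ and $r$, has $\mathbb ER_T=\tilde O(T^\alpha)$ uniformly over favorable instances and $\mathbb ER_T=\tilde O(T^\beta)$ uniformly over all instances.

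**Theorem 4.4.** *A pair $(\alpha,\beta)$ with $\beta<1$ is attainable if and only if*

$$\beta\ge\beta_d\qquad\text{and}\qquad\alpha\ge\max\Big\{\beta_{(d+1)/2},\ (1-\beta)\Big(1+\frac d\nu\Big)\Big\}.$$

*The second lower bound on $\alpha$ already holds on instances with $\pi=f$.*

The proof is in Appendix A.4.

**Remark (no-harm guarantees).** With the Matérn information gain $\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021b), the bound stated in Theorem 4.2 of Anonymous (2027) has exponent $\beta_d$. At $\beta=\beta_d$, Theorem 4.4 forces $\alpha\ge\beta_d$. An algorithm with this expected regret against every expert therefore has no better worst-case exponent for a perfect expert. By Theorem 4.1, simple regret has no such conflict.

**Remark (learned utilities).** Suppose that on $G$ the objective is a nondecreasing $L$-Lipschitz function of the expert's true utility, and that $\pi$ estimates this utility to within $\xi$. Then $\zeta(G)\le2L\xi$ by (1). Theorem 4.1 thus applies to a utility fitted from noisy comparisons, without knowledge of $\xi$.

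## 5 EXAMPLES

We report no experiments. Table 1 lists consequences of Theorems 4.2 and 4.3.

Table 1: Minimax number of noise-free evaluations, up to logarithms. With noise, multiply each entry by $1+\sigma^2/\epsilon^2$.

| Reliable region, of fixed size | Evaluations | $d=9,\ \nu=5/2$ |
|---|---|---|
| None, or a cube containing $x^\star$ | $\epsilon^{-d/\nu}$ | $\epsilon^{-3.6}$ |
| A $4/3$-region with tip $x^\star$ | $\epsilon^{-(3d+1)/(4\nu)}$ | $\epsilon^{-2.8}$ |
| A ball containing $x^\star$ | $\epsilon^{-(d+1)/(2\nu)}$ | $\epsilon^{-2}$ |
| A ball with $x^\star$ at depth $\rho\ge\epsilon^{1/\nu}$ | $\rho^{-(d+1)/2}$ | $\rho^{-5}$ |

**Cumulative regret.** For $d=9$ and $\nu=5/2$, the unaided exponent is $0.821$. The best exponent on favorable instances is $0.750$. Attaining it raises the worst-case exponent to $0.837$.

**Maximizers near the edge.** Three of the four emulated experts in Anonymous (2027) are accurate on an inner ball and fade across a surrounding shell. In all three, the relevant optimum lies in that shell. Its distances from the centers are $3.02$, $4.85$ and $1.43$, against shells $[2.12,3.80]$, $[3.40,6.00]$ and $[1.00,1.80]$. Theorem 4.1 is formulated for this geometry. It covers the inner ball and every larger ball, charging each for its own disagreement.

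## 6 CONCLUSION

We determined, up to logarithms, the minimax value of a ranking that is reliable only on an unknown region. A round region reduces the effective dimension from $d$ to $(d+1)/2$, and the gain vanishes as the boundary sharpens to a corner. The gain is compatible with full robustness in simple regret and has an exact price in cumulative regret. Our results count objective evaluations only. We have not optimized computation or the constants, which grow at least exponentially with $d$, and we do not charge for eliciting $\pi$.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A PROOF

### A.1 PROOF OF THEOREM 4.1

**Lemma A.1** (Regularity). *There is $C_0\ge1$, depending only on $d$ and the kernel, such that for $h\le1$, on any ball of radius $(290+\sqrt d)h$, the function $f$ is within $C_0h^\nu$ of a polynomial of degree at most $q$. Also, $|f(y)-f(y')|\le C_0|y-y'|^{\min\{\nu,1\}/2}$.*

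*Proof.* Write $f(y)=\int e^{i\langle\omega,y\rangle}g(\omega)\,d\omega$, where $\int|g|^2(1+|\omega|)^{2\nu+d}\le C$. For $|\omega|\le1/h$, replace the exponential by its degree-$q$ Taylor polynomial about the center of the ball. For other $\omega$, replace it by zero. By Cauchy–Schwarz, the error is at most

$$C\Big(\int|\omega|^{-2\nu-d}\min\{1,h|\omega|\}^{2q+2}\,d\omega\Big)^{1/2}\le Ch^\nu,$$

where the integral converges because $0<\nu<q+1$. The second claim follows in the same way from $|e^{it}-1|\le2|t|^{\min\{\nu,1\}/2}$. ∎

**Lemma A.2** (Selection). *Each greedy selection stops after at most $CK(h,r)$ steps. Every pair $(x,c)$ in the family has a parent $(x_i,c_i)$, and $\pi(x_i)\ge\pi(x)$. For interior pairs, $x_i\in B(c,r)$.*

*Proof.* Lenses are defined by strict inequalities, so the eligible pairs form a compact set at each step. The maximum of $\pi$ is therefore attained.

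In both families, $|x-c|\le2s-h$ and $s\ge r/2$. Consider the cylinder centered at $(x+c)/2$, with axis through $x$ and $c$, half-length $h/4$ and radius $\sqrt{rh/8}$. Its points have squared distance at most $(s-h/4)^2+rh/8<s^2$ from both $x$ and $c$. Every lens thus has volume at least $h(rh)^{(d-1)/2}/C=1/(CK(h,r))$. The selected lenses are disjoint and lie in $[-2,3]^d$, which bounds their number.

At termination every lens meets a selected one. A pair was still eligible when its parent was selected, so $\pi(x_i)\ge\pi(x)$. For an interior pair, a point common to the two lenses is within $r/2$ of both $x_i$ and $c$. ∎

**Lemma A.3** (Cores approach their targets). *Let $r\ge288h$, and let $(x,c)$ be exposed with parent $i$. Then $W_i\subseteq B(c,r)$, and there is $v$ with $|v|\le145h$ such that $x+v$ and $x+2v$ lie in $W_i$.*

*Proof.* The inclusion is immediate from (3). Take $p\in L(x,c)\cap L(x_i,c_i)$ and put

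$$a_1=c_i-p,\quad a_2=x_i-p,\quad a_3=c-p,\quad a_4=x-p.$$

These vectors have length at most $r/2+h$. Consecutive ones are at least $r-h$ apart, because both pairs are rim pairs and $|x_i-c|>r$. The parallelogram law gives

$$|a_j+a_{j+1}|^2\le(r+2h)^2-(r-h)^2\le9rh.$$

Consequently,

$$|x-x_i|,\ |c-c_i|\le6\sqrt{rh},\qquad|x-c_i|,\ |x_i-c|\le r+2h.$$

The same bounds hold for any exposed pair $(x',c')$ with parent $i$. Hence $|c-c'|^2\le144rh$, and

$$\begin{aligned}|x-c'|^2&=|x-c_i|^2+|x_i-c'|^2-|x_i-c_i|^2-2\langle x-x_i,c'-c_i\rangle\\&\le2(r+2h)^2-(r-h)^2+72rh\ \le\ r^2+89rh.\end{aligned}$$

For $t\in[144h/r,1]$, convexity of the squared norm now gives

$$|x+t(c-x)-c'|^2\le(1-t)r^2+144rh\le r^2.$$

This holds for every such $c'$, and $\mathcal X$ is convex, so $x+t(c-x)\in W_i$. Take $v=(144h/r)(c-x)$. ∎

The next lemma permits larger measurement errors at points well below the target. Appendix A.4 needs this generality.

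**Lemma A.4** (Extrapolation). *Let $W$ be a core and $\eta=C_0h^\nu+\zeta(W)$.*

*(a) The chart of $W$ has error at most $C\eta$, whatever values are measured.*

*(b) Let $x\in\mathcal X$ satisfy $x+v,x+2v\in W$ with $|v|\le145h$. Suppose that every measurement satisfies*

$$|\hat f(z)-f(z)|\le h^\nu+\gamma\,(f(x)-f(z))_+.\tag{8}$$

*Then $f(a)\ge f(x)-C\eta$ or $x$ is anchored.*

*Proof.* In both parts, Lemma A.1 gives a polynomial $p$ of degree at most $q$ with $|f(x+sv)-p(s)|\le C_0h^\nu$ for $s\in[0,2]$.

(a) Let $x$ be anchored. Two points of $W$ with equal utility differ in value by at most $\zeta(W)$. Hence $|p(s_j)-f(z_{l_j})|\le\eta$. Lagrange's formula writes $p(0)$ as a combination of the $p(s_j)$ with the weights in (6). Their absolute values sum to at most $(q+1)(2/\gamma)^q$, which proves the claim.

(b) Write $p([1,2])=[m,m+A]$ and set

$$e=\frac{A}{12(q+2)}=4\gamma\Lambda A.$$

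*Step 1: reduction to a steep segment.* Since $\pi(a)\ge\pi(x+v)$, inequality (4) gives

$$f(x)-f(a)\le p(0)-p(1)+2\eta\le\Lambda A+2\eta.$$

The first alternative therefore holds if $e\le4\eta$. It also holds if $f(a)\ge f(x)$. Assume from now on that $\eta<e/4$ and $f(a)<f(x)$. By (4),

$$f(x)\le m+2\Lambda A+\eta\le m+3\Lambda A.$$

*Step 2: measurements are accurate above $m$.* The two maps $t\mapsto t\pm(h^\nu+\gamma(f(x)-t)_+)$ are nondecreasing. For $t\ge m$, the term in parentheses is at most $e/4+3\gamma\Lambda A=e$. By (8), for every $t\ge m$ and every measurement,

$$f(z)\le t\ \Rightarrow\ \hat f(z)\le t+e,\qquad f(z)\ge t\ \Rightarrow\ \hat f(z)\ge t-e.\tag{9}$$

*Step 3: the levels are dense in the range of $p$.* By convexity, the segment $x+[1,2]v$ lies in $W$. Let $y_-$ and $y_+$ be points of this segment at which $p$ equals $m$ and $m+A$. Comparing $b$ with $y_-$ and $a$ with $y_+$ gives $f(b)\le m+\eta$ and $f(a)\ge m+A-\eta$. Together with $f(a)\le m+3\Lambda A$ and (9), this yields

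$$\hat f(b)\le m+2e,\qquad m+A-2e\le\hat f(a)\le m+4\Lambda A.$$

Thus $t_0\ge m+A-3e$. Moreover, whenever $t_l\ge m$,

$$t_l-t_{l+1}=\gamma(\hat f(a)-t_l)\le e.$$

For $j=0,\dots,q$, put $\tau_j=m+12(j+1)e$, which lies in $[m+12e,\,m+A-12e]$. The last level that is at least $\tau_j$ belongs to $[\tau_j,\tau_j+e]$. It exceeds $\hat f(b)$, so it has an anchor $z_{l_j}$.

The final endpoints of its bisection satisfy $\hat f(z^+)\ge\tau_j$ and $\hat f(z^-)<\tau_j+e$. By (9), $f(z^+)>\tau_j-2e$ and $f(z^-)<\tau_j+2e$. These two values differ by at most $h^\nu\le e$, so

$$|f(z_{l_j})-\tau_j|\le3e.$$

*Step 4: the level sets cross the segment at separated points.* If $\pi(y_-)\ge\pi(z_{l_j})$, then $f(z_{l_j})\le m+\eta$, contradicting Step 3. Similarly, $\pi(z_{l_j})\ge\pi(y_+)$ would give $f(z_{l_j})\ge m+A-\eta$, again a contradiction. Since $\pi$ is continuous, some $s_j\in[1,2]$ satisfies $\pi(x+s_jv)=\pi(z_{l_j})$.

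It follows that $|p(s_j)-\tau_j|\le3e+\eta\le4e$. For $i\ne j$ we then have $|p(s_i)-p(s_j)|\ge4e$, and (4) gives $|s_i-s_j|\ge4e/(\Lambda A)\ge\gamma$. Hence $x$ is anchored. ∎

**Lemma A.5** (Guarantee for Build). *Build$(h,r)$ makes at most $CK(h,r)\log^2(2/h)$ measurements. It produces at most $CK(h,r)$ charts, each with at most $C\log(2/h)$ anchors. Let $x,c\in\mathcal X$ and $\zeta=\zeta(B(c,r)\cup\{x\})$.*

*(a) If $|x-c|\le r-h$, some measured point has value at least $f(x)-\zeta$.*

*(b) If $r<288h$, then $x$ lies in a chart of error at most $Ch^\nu$.*

*(c) If $|x-c|\le r+h$ and (8) holds, then some measured point has value at least $f(x)-C(h^\nu+\zeta)$, or $x$ lies in a chart of error at most $C(h^\nu+\zeta)$.*

*Proof.* Measurements lie in $[-1,1]$, so each core uses at most $C\log(2/h)$ levels. By Lemma A.1, each bisection takes at most $C\log(2/h)$ steps. If $r<288h$, the number of grid charts is $h^{-d}\le CK(h,r)$. The counts now follow from Lemma A.2, as does (a).

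Tensor interpolation reproduces polynomials of degree at most $q$, so Lemma A.1 gives (b).

For (c), parts (a) and (b) leave only the case of a rim pair with $r\ge288h$. If the pair is not exposed, its parent satisfies $x_i\in B(c,r)$ and $\pi(x_i)\ge\pi(x)$, so $f(x_i)\ge f(x)-\zeta$. If it is exposed, apply Lemmas A.3 and A.4, noting that $\zeta(W_i)\le\zeta$ and that $a$ is measured. ∎

*Proof of Theorem 4.1.* By Lemma A.5, the constant in Algorithm 1 can be chosen so that the budget is respected. There are at most $T$ measurements. By a Gaussian tail bound and a union bound, with probability at least $1-\delta$ each is within its width $w$ of the truth. Work on this event, fix $x,c,r,\epsilon$, and let $u=\max\{\rho,\epsilon^{1/\nu}\}$.

If $r>0$, round it down to a power of two $r'$. Move $c$ toward $x$ by $\min\{r-r',|x-c|\}$ to obtain $c'\in\mathcal X$. Then $B(c',r')\subseteq B(c,r)$, and $x$ has depth $\min\{\rho,r'\}$ in the smaller ball. We single out one pair of scales.

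- If $\rho\ge\epsilon^{1/\nu}$, round $\rho$ down to a power of two $h$. Use the pair $(h,r')$ and Lemma A.5(a).
- Otherwise, round $\epsilon^{1/\nu}$ up to a power of two $h$. If $r<h$, use $(h,h)$ and Lemma A.5(b). If $r\ge h$, use $(h,r')$ and Lemma A.5(c).

In every case, the value of $K$ at the chosen pair is at most $CK(u,r)$. Also $h\ge u/2\ge1/(2K(u,r))\ge1/T$, so the algorithm considers this pair. There are $O(\log^2T)$ pairs, so (7) ensures $n\ge1$ and $w\le\epsilon$ for the chosen one. In the second case $\epsilon\le h^\nu\le2^\nu\epsilon$, so (8) holds.

On a chart of error $\eta$, the prediction $\sum_l\phi_l\hat f(z_l)$ is uniformly within $\eta+Cw$ of $f$. If the chart contains $x$, the point proposed from it has value at least $f(x)-2\eta-Cw-h^\nu$. In all cases, therefore, this run measures a point $z$ with

$$f(z)\ge f(x)-C\epsilon-C\zeta(B(c,r)\cup\{x\}).$$

The output maximizes a valid lower confidence bound, so $f(\hat x)\ge\hat f(z)-w\ge f(z)-2\epsilon$. ∎

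### A.2 PROOF OF THEOREM 4.2

Fix a smooth function $\psi$ supported in $B(0,1/2)$ with $0\le\psi\le1=\psi(0)$. Scaling the Sobolev norm gives $\|\psi(\cdot/h)\|_{\mathcal H}\le C_\psi h^{-\nu}$ for $h\le1$. In all lower bounds we set

$$h=(3C_\psi\epsilon)^{1/\nu},\qquad\psi_i(y)=\psi\big((y-x_i)/h\big),$$

so that $\|\epsilon\psi_i\|_{\mathcal H}\le1/3$.

**Lemma A.6.** *Let $x_1,\dots,x_N\in\mathcal X$ be pairwise at least $3h$ apart, with $N\ge9$, and let $f_i=2\epsilon\psi_i$. There is a single smooth $\pi$ that, for every $i$, is reliable for $f_i$ outside $\bigcup_{j<i}B(x_j,h)$. Any algorithm that is $\epsilon$-optimal with probability at least $1/2$ on each $(f_i,\pi)$ needs $T\ge N(1+\sigma^2/\epsilon^2)/64$.*

*Proof.* Let $\chi_j$ be smooth with values in $[0,1]$, equal to 1 on $B(x_j,h/2)$ and supported in $B(x_j,h)$. Put

$$\pi=\sum_{j=1}^N\big((N-j+1)\chi_j+\psi_j\big).$$

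Outside $\bigcup_{j<i}B(x_j,h)$ we have $f_i=2\epsilon\,(\pi-(N-i+1))_+$, which proves reliability.

Let $P_i$ be the law of the run under $f_i$, and $P_0$ its law under the zero objective with the same $\pi$. Let $n_i$ count the queries in $B(x_i,h)$, and let $E_i$ be the event that $\hat x$ lies in this ball. The balls are disjoint, so some $i$ satisfies

$$\mathbb E_0n_i/T+P_0(E_i)\le2/N.$$

Success requires $P_i(E_i)\ge1/2$, so $\mathrm{TV}(P_0,P_i)\ge1/2-2/9>1/4$. The two runs can be coupled until the first query in $B(x_i,h)$. Thus $1/4\le\mathbb E_0n_i\le2T/N$, and $T\ge N/8$. For $\sigma>0$, Pinsker's inequality and the chain rule give

$$\frac18\le\mathrm{KL}(P_0\|P_i)\le\frac{2\epsilon^2}{\sigma^2}\,\mathbb E_0n_i\le\frac{4T\epsilon^2}{N\sigma^2}.$$

Averaging the two resulting bounds on $T$ proves the claim. ∎

*Proof of Theorem 4.2.* The upper bound is Theorem 4.1 at accuracy $\epsilon/C$, since $K$ decreases in its first argument.

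For the lower bound, put $u=\max\{\rho,h\}$ and $\bar r=\max\{r,u\}$. Both are at most $1/100$ for small $\epsilon$. Take a lattice in $[1/2,3/4]^d$, starting at a corner, with spacing $3u$ in the first coordinate and $3\sqrt{\bar ru}$ in the others. It has $N\ge\max\{9,12^{-d}K(u,r)\}$ points. Order them by nonincreasing first coordinate, and let $c_i=x_i-(\bar r-u)\mathbf e_1$.

Let $j<i$. If $x_j$ has a larger first coordinate than $x_i$, then $|x_j-c_i|\ge\bar r+2u$. Otherwise,

$$|x_j-c_i|^2\ge(\bar r-u)^2+9\bar ru>(\bar r+u)^2.$$

In both cases $B(c_i,\bar r)$ misses $B(x_j,h)$. The expert of Lemma A.6 is therefore reliable for $f_i$ on $B(c_i,\bar r)$, which contains the maximizer $x_i$ at depth $u\ge\rho$. If $\bar r>r$, then $c_i=x_i$, and we use the smaller ball $B(x_i,r)$. Every $(f_i,\pi)$ thus belongs to the class, and Lemma A.6 applies. ∎

### A.3 PROOF OF THEOREM 4.3

*Upper bound.* For $\kappa=1$, use Theorem 4.1 with $r=0$. For $\kappa>1$, put

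$$u=\epsilon^{1/\nu},\qquad r=\tfrac14\ell^{2-2/\kappa}u^{2/\kappa-1},\qquad c=x^\star+(r+u)v.$$

For small $\epsilon$ we have $u\le r\le1$. Let $y\in B(c,r)$ and $t=\langle y-x^\star,v\rangle$. Then $t\ge u$ and $|y-x^\star|^2\le2(r+u)t\le4rt$. Hence

$$|y-x^\star|^\kappa\le(4r)^{\kappa/2}u^{\kappa/2-1}\,t=\ell^{\kappa-1}t.$$

So $B(c,r)\cup\{x^\star\}$ lies in the reliable region, and $x^\star$ has depth $-u$ in the ball. Theorem 4.1 applies with $K(u,r)=O(u^{-d_\kappa})$. Rescaling $\epsilon$ by a constant gives the bound.

*Lower bound.* We apply Lemma A.6 to lattices in $[1/2,3/4]^d$. The regions used below lie in $\mathcal X$ because $\ell\le1/4$.

For $\kappa=1$, use spacing $3h$ and order the points by nonincreasing coordinate sum. Every earlier point exceeds $x_i$ by at least $3h$ in some coordinate. Its ball therefore misses the cube $x_i-[0,\ell]^d$.

For $\kappa>1$, use spacing $3h$ in the first coordinate and $3h+(\ell^{\kappa-1}h)^{1/\kappa}$ in the others. Order the points by nonincreasing first coordinate, and take the region with tip $x_i$ and $v=-\mathbf e_1$. Suppose it contains a point $y\in B(x_j,h)$ with $j<i$. Since $\langle y-x_i,v\rangle\ge0$, the points $x_i$ and $x_j$ have the same first coordinate. Then $\langle y-x_i,v\rangle\le h$, so $|x_j-x_i|\le h+(\ell^{\kappa-1}h)^{1/\kappa}$. This contradicts the spacing.

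In both cases $N=\Omega(h^{-d_\kappa})$, and Lemma A.6 gives the bound. ∎

### A.4 PROOF OF THEOREM 4.4

Write $d'=(d+1)/2$ and $\Delta(z)=f^\star-f(z)$.

**Necessity.** Let $\bar R=CT^\beta\log^CT$ bound the expected regret on all instances. Set $\epsilon=8\bar R/T$, which tends to zero. Choose $3h$-separated points $x_0,\dots,x_N$ with $N=\Omega(\epsilon^{-d/\nu})$, and let

$$\pi=f_0=\epsilon\psi_0,\qquad f_i=f_0+2\epsilon\psi_i\quad(i\ge1).$$

All these objectives have norm at most 1. Define $P_i$ and $n_i$ as in Lemma A.6, with $P_0$ now the law under $f_0$. Let $R^0\le\bar R$ be the expected regret under $f_0$.

Under $f_0$, each query in $B(x_i,h)$ with $i\ge1$ costs $\epsilon$. So some $i\ge1$ has $\mathbb E_0n_i\le R^0/(N\epsilon)\le T/8$, and hence $P_0(n_i\ge T/2)\le1/4$. Under $f_i$, each query outside that ball costs at least $\epsilon$, so $P_i(n_i<T/2)\le1/4$. Pinsker's inequality gives

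$$\frac12\le\mathrm{KL}(P_0\|P_i)\le\frac{2\epsilon R^0}{N\sigma^2},\qquad\text{so}\qquad R^0=\Omega\big((T/\bar R)^{1+d/\nu}\big).$$

The instance $(f_0,\pi)$ is favorable, so $\alpha\ge(1-\beta)(1+d/\nu)$. Since $R^0\le\bar R$, we also obtain $\beta\ge\beta_d$.

Now suppose $\alpha<1$, and return a uniformly random query. By Markov's inequality, it is $\epsilon$-optimal with probability at least $1/2$ on all favorable instances, for some $\epsilon=\tilde O(T^{\alpha-1})$. Theorem 4.2 with $\rho=0$ gives $T=\Omega(\epsilon^{-2-d'/\nu})$. Hence $\alpha\ge\beta_{d'}$.

**Sufficiency.** By the rounding in Appendix A.1, we may assume that $r$ is a power of two. Put

$$\epsilon_{\rm rob}=T^{\beta-1},\qquad\epsilon_{\rm end}=T^{-\nu/(2\nu+d')}\le\epsilon_{\rm rob}.$$

Phase $j=0,1,\dots$ uses $h_j=2^{-j}r$ and $\epsilon_j=h_j^\nu$, and is run if $\epsilon_j\ge\epsilon_{\rm end}$. It calls Build$(h_j,r)$, and also Build$(h_j,h_j)$ if $\epsilon_j\ge\epsilon_{\rm rob}$. It then searches every chart as described in Step 2.

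Let $\theta$ be the largest lower confidence bound from any completed measurement, initially $-1$ at an arbitrary point. After the last phase, the algorithm repeatedly queries the point attaining $\theta$. It halts after $T$ queries in any case. Let $D=O(\log T)$ bound the number of anchors per chart, and put $\lambda=\min\{\gamma,1/(32D)\}$.

*Step 1: measurements with low regret.* To measure $z$ in phase $j$, query it until the running mean $\bar y_n$ satisfies

$$2w_n\le\epsilon_j+\lambda(\theta-\bar y_n)_+,\qquad w_n=\sigma\sqrt{6\log T/n}.$$

The resulting lower confidence bound is $\bar y_n-w_n$. By a union bound over starting times and $n$, all running means are within $w_n$ of the truth with probability at least $1-2/T$. The failure event adds at most 4 to the expected regret, so we work on its complement. There $\theta\le f^\star$, and the stopping rule gives

$$|\hat f(z)-f(z)|\le w_n\le\epsilon_j+\lambda\Delta(z).\tag{10}$$

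In particular, (8) holds with $x=x^\star$.

Put $g=(\theta-f(z))_+$. The stopping rule is met once $3w_n\le\epsilon_j+\lambda g$, so

$$n\le1+\frac{54\sigma^2\log T}{(\epsilon_j+\lambda g)^2}.$$

Hence $n=\tilde O(\epsilon_j^{-2})$ and $ng=\tilde O(1/\epsilon_j)$. The regret of the measurement is at most

$$\tilde O(1/\epsilon_j)+n(f^\star-\theta).\tag{11}$$

*Step 2: searching a chart.* Let $\eta=C\epsilon_j\ge\epsilon_j$ be the error bound in Lemma A.5(b,c) for $\zeta=0$. Start from $S_0=S$, and repeat the following for $i=0,1,\dots$ while $\Delta_i=2^{1-i}\ge80D\eta$.

Choose at most $D$ points $y_k\in S_i$ such that every $x\in S_i$ has $\phi(x)=\sum_k\mu_k(x)\phi(y_k)$ with $|\mu_k(x)|\le2$. Such points exist by Cramer's rule: take a basis of the span of $\phi(S_i)$, drawn from $\phi(S_i)$, whose volume is at least half the supremum. Measure these points and set

$$F(x)=\sum_k\mu_k(x)\hat f(y_k),\qquad S_{i+1}=\Big\{x\in S_i:F(x)\ge\sup_{S_i}F-\Delta_i/4\Big\}.$$

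When the loop ends, measure one surviving point. On any chart, this takes $O(\log^2T)$ measurements.

Suppose the chart contains $x^\star$ and has error at most $\eta$. We claim that $x^\star\in S_i$ and that $\Delta\le\Delta_i$ on $S_i$. This is clear for $i=0$. If it holds for $i$, then (10) gives, on $S_i$,

$$|F-f|\le\eta+2D(\eta+\epsilon_j+\lambda\Delta_i)\le5D\eta+\Delta_i/16\le\Delta_i/8.$$

So $x^\star$ survives, and every survivor has gap at most $\Delta_i/2$. This proves the claim, and the last measured point has gap below $80D\eta$.

*Step 3: total regret.* Suppose the instance is favorable or $\epsilon_j\ge\epsilon_{\rm rob}$. By Lemma A.5 and Step 2, phase $j$ measures a point of gap $\tilde O(\epsilon_j)$. By (10), $f^\star-\theta=\tilde O(\epsilon_j)$ from then on.

Consecutive $\epsilon_j$ differ by a constant factor, and $\epsilon_0$ is constant. Throughout phase $j$ we therefore have $f^\star-\theta=\tilde O(\epsilon_j)$ on favorable instances, and $f^\star-\theta=\tilde O(\epsilon_j+\epsilon_{\rm rob})$ on all instances. After the last phase, the corresponding bounds are $\tilde O(\epsilon_{\rm end})$ and $\tilde O(\epsilon_{\rm rob})$.

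Phase $j$ makes $\tilde O(N_j)$ measurements, where

$$N_j=\epsilon_j^{-d'/\nu}+\epsilon_j^{-d/\nu}\,\mathbf 1\{\epsilon_j\ge\epsilon_{\rm rob}\}.$$

Summing (11), the regret on favorable instances is

$$\tilde O\Big(\sum_j\frac{N_j}{\epsilon_j}+T\epsilon_{\rm end}\Big)=\tilde O\big(T^{\beta_{d'}}+T^{(1-\beta)(1+d/\nu)}\big)=\tilde O(T^\alpha).$$

On arbitrary instances, the bound increases by $\tilde O(T\epsilon_{\rm rob})=\tilde O(T^\beta)$. Both $\beta_{d'}$ and $(1-\beta)(1+d/\nu)$ are at most $\beta$ when $\beta\ge\beta_d$, so the total is $\tilde O(T^\beta)$. ∎
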